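# Pricing Bermudan and American Options by Splicing Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor methods price a Bermudan option by letting each sample path borrow the future of nearby paths. Their analysis needs a bandwidth, smooth continuation values and densities bounded below, and their upper biased version needs the transition density. We remove these requirements when the underlying consists of $d$ independent one-dimensional factors with continuously observed paths. A path borrows only from paths that it touches. For continuous strong Markov factors and bounded payoffs, the resulting estimator is upper biased and yields a finite-sample upper confidence bound. Suppose further that the payoff is Lipschitz and that each factor solves a well-posed stochastic differential equation with bounded measurable coefficients and a one-sided condition on the drift. The volatility may be discontinuous or zero. With $M$ paths, $T$ exercise dates and a fine enough time grid, the root mean square error is then $O(\min\{T^{1/4}M^{-1/2},M^{-1/3}\})$. The dimension enters only through the sum of the Lipschitz constants. The exponents $1/2$ for fixed $T$ and $1/3$ uniformly in $T$ are minimax optimal. Without independence of the factors, no estimator is uniformly consistent, even for $d=2$. These bounds concern the number of paths; the running time is exponential in $d$.

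*Keywords*: Bermudan option; American option; nearest neighbor estimation; upper biased estimator; coupling; minimax rate.

Subject Classification: 65C05, 60G40, 62M05, 91G60

## 1. Introduction

The holder of a Bermudan option chooses one date from a fixed list on which to collect a payoff. An American option is the limit in which every date is allowed. Both prices are values of optimal stopping problems.

Let $X=(X^1,\dots,X^d)$ be a Markov process on the time interval $[0,1]$. Put $t_n=n/N$ and $X_n=X(t_n)$. Exercise is allowed at the steps in a set $\mathcal T\subset\{0,\dots,N\}$, which contains $N$ and has $T$ elements. The discounted payoffs are Borel functions $g_n:\mathbb R^d\to[0,1]$, and the price is
$$V=\sup_\tau \mathbb E[g_\tau(X_\tau)],$$
where $\tau$ ranges over stopping times with values in $\mathcal T$. We have $V=\mathbb E[V_0(X_0)]$, where $V_N=g_N$ and
$$C_n(x)=\mathbb E[V_{n+1}(X_{n+1})\mid X_n=x],\qquad V_n=\begin{cases}\max(g_n,C_n),&n\in\mathcal T,\\ C_n,&n\notin\mathcal T.\end{cases}\tag{1}$$

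Simulation methods estimate $C_n$ from $M$ sample paths. Longstaff and Schwartz [2001] regress on chosen basis functions. Belomestny [2011] uses local polynomials and obtains optimal rates for the bias under smoothness and margin conditions. Agarwal and Juneja [2015] average over the paths within distance $h$ of the current state. They bound the bias of their lower estimator by $O(M^{-4/(4+d)})$, assuming smooth continuation values, densities bounded below and a margin condition.

A confidence interval also needs an upper estimator, and the known ones use the model. The stochastic mesh of Broadie and Glasserman [2004] needs the transition density, as does its refinement by Belomestny *et al.* [2020]. The dual method of Rogers [2002] and Haugh and Kogan [2004] needs known martingales. Agarwal and Juneja [2015] obtain an upper biased estimator by weighting each neighbor with a likelihood ratio. They note that these weights cause variance build-up, and they give no rate for it.

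Much less is known when only paths are available. For scalar Markov chains with Lipschitz kernels and a fixed number of dates, Backhoff *et al.* [2022] obtain the rate $M^{-1/3}$. This exponent is natural: with two dates the price contains the $L_1$ norm of a regression function, for which $1/3$ is the minimax exponent (Lepski *et al.* [1999]). Christensen *et al.* [2023] treat ergodic, time-homogeneous scalar diffusions. Wu and Rus [2027] show, in a discrete-time problem with nonatomic observations, that no distribution-free certificate can improve on the value under perfect foresight.

Our starting point is that the likelihood ratio of Agarwal and Juneja equals one for a neighbor at distance zero. At a fixed date there are typically no such neighbors. In continuous time, however, scalar paths keep crossing each other. We let two paths exchange their futures when they touch, and we solve the stopping problem on the resulting network. Our main contributions are:

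1. An upper biased estimator and an exact upper confidence bound that use no density and no bandwidth. They are valid for all independent continuous strong Markov factors (Theorem 1).
2. The error bound $O(\min\{T^{1/4}M^{-1/2},M^{-1/3}\})$ for Lipschitz payoffs and independent diffusion factors satisfying Assumption 2 below (Theorem 2). It needs no continuity or nondegeneracy of the volatility, no density bound and no margin condition.
3. Lower bounds for all estimators. They show that both exponents are optimal and that independence cannot simply be dropped (Theorem 3).

Several ingredients are borrowed. Switching paths at their first meeting is the argument of Karlin and McGregor [1959], and Hobson [1998] used such couplings for option prices. Diaconis and Freedman [1980] switch blocks of a discrete Markov chain at repeated states. Fonteneau *et al.* [2013] build artificial trajectories from approximately matching transitions. Our upper bias comes from an information relaxation in the sense of Brown *et al.* [2010], and our weights form an averaging process as in Aldous and Lanoue [2012]. The product of gaps in Lemma 2 is the classical device for the collision time of three Brownian motions. The main new step is Proposition 1, which bounds the mixing of the network for every configuration of the paths.

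Section 2 describes the method and its error, and Sec. 3 gives the lower bounds. Section 4 contains examples and Sec. 5 concludes. All proofs are in Appendix A.

## 2. Option Pricing with Spliced Paths

**Assumption 1.** The factors $X^1,\dots,X^d$ are independent. Each is a real-valued, possibly time-inhomogeneous, strong Markov process with continuous paths.

We write $\mathbb P_{t,x}$ for the law of a factor started from $x$ at time $t$. The error bound needs two further assumptions.

**Assumption 2.** There is $K\ge1$ such that each factor satisfies $|X^k(0)|\le K$ and solves an equation
$$dX=b(t,X)\,dt+\sigma(t,X)\,dW,$$
whose coefficients may depend on $k$. The coefficients are Borel, $|b|\le K$, $|\sigma|\le K$, and
$$b(t,y)-b(t,x)\le K\big(y-x+\sigma^2(t,x)+\sigma^2(t,y)\big)\quad\text{for }x<y.\tag{2}$$
From every starting point $(t,x)$ there is a weak solution, unique in law.

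Such solutions are strong Markov (Stroock and Varadhan [1979], Theorem 6.2.2). The initial state may be random.

**Assumption 3.** For $n\in\mathcal T$ and $x,y\in\mathbb R^d$,
$$|g_n(x)-g_n(y)|\le\sum_{k=1}^dL_k\,(|x_k-y_k|\wedge1).$$

We write $\delta=1/N$. Except in the proof of Theorem 3, $C$ denotes a constant that depends only on $K$ and may change from line to line.

### 2.1. *Upper biased estimator*

The algorithm uses the values of the paths on the grid. It also needs to know whether two given paths touch during a given step.

**Step 1.** Observe $M\ge2$ independent paths $X^{(1)},\dots,X^{(M)}$.

**Step 2.** Independently for each factor $k$ and step $n$, pair the labels $1,\dots,M$ by a uniformly random matching. One label is left out if $M$ is odd. Call a pair *active* if the $k$th coordinates of its two paths are equal at some time in $[t_n,t_{n+1}]$. Let $A^k_n$ be the $M\times M$ matrix that averages the two entries of each active pair and leaves the other entries unchanged.

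**Step 3.** For $\mathbf i=(i_1,\dots,i_d)$, write $X_n^{(\mathbf i)}$ for the point whose $k$th coordinate is taken from path $i_k$. Set $\hat V_N(\mathbf i)=g_N(X_N^{(\mathbf i)})$ and
$$\hat C_n=(A^1_n\otimes\cdots\otimes A^d_n)\hat V_{n+1},\qquad \hat V_n(\mathbf i)=\begin{cases}\max\{g_n(X_n^{(\mathbf i)}),\hat C_n(\mathbf i)\},&n\in\mathcal T,\\ \hat C_n(\mathbf i),&n\notin\mathcal T.\end{cases}$$

**Step 4.** Return $U_M=M^{-d}\sum_{\mathbf i}\hat V_0(\mathbf i)$.

The weights are doubly stochastic, so they cannot build up. For $d=1$ and a European option, $U_M$ is exactly the sample mean.

To interpret the recursion, consider one factor and drop the index $k$. Let $\mathcal F_n$ be generated by the paths up to $t_n$ and the matchings of the steps before $n$. Put $\mathcal W=\mathcal F_N$.

At a step $n_0$, place *walker* $j$ on path $j$, for every $j$. From then on, toss an independent fair coin for each matched pair of paths in each step. If the pair is active and the coin shows heads, its two walkers exchange paths at the first touching time of that step. Let $Y^j$ be the trajectory of walker $j$. Given $\mathcal W$, the label of the path carrying a walker is a Markov chain with transition matrices $A_n$.

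**Lemma 1.** *Under Assumption 1 and given $\mathcal F_{n_0}$, the trajectories $Y^j$ are independent, with laws $\mathbb P_{t_{n_0},X^{(j)}_{n_0}}$. Read each matching as a matching of the walkers at the start of its step. These matchings are independent, uniform, and independent of the trajectories.*

Thus $U_M$ is the value of the option to a holder who follows a path with the correct law but has extra information about it.

**Theorem 1.** *Under Assumption 1, for every $N$, $\mathcal T$ and payoff with values in $[0,1]$,*
$$\mathbb E[U_M]\ge V\qquad\text{and}\qquad\mathbb P(U_M\le V-\epsilon)\le e^{-2M\epsilon^2}\quad\text{for all }\epsilon>0.$$

In particular, $U_M+\sqrt{\log(1/\alpha)/(2M)}$ is an upper confidence bound of level $1-\alpha$ that involves no unknown constant.

### 2.2. *Mean square error*

The extra information is worth little if a walker quickly spreads over many paths. We first show that a path cannot accumulate much quadratic variation without meeting a neighbor.

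**Lemma 2.** *Consider one factor satisfying Assumption 2. Let $Y^-,Y,Y^+$ be independent solutions started at time $t$ from $x-\ell^-\le x\le x+\ell^+$. The value $\ell^\pm=\infty$ means that $Y^\pm$ is absent. Let $\theta$ be the first time that $Y$ meets $Y^-$ or $Y^+$. For $0<\Delta\le1$ and $a=\sqrt\Delta/(4K)$,*
$$\mathbb E\int_t^{\theta\wedge(t+\Delta)\wedge1}\sigma^2(s,Y(s))\,ds\le C\,(\ell^-\wedge a)(\ell^+\wedge a).$$

Now fix $n_0<n_1$ and put $\Delta=t_{n_1}-t_{n_0}$. Let $\pi_n=A_{n_0}\cdots A_{n-1}$, with $\pi_{n_0}$ the identity matrix. Define
$$\gamma_n(x)=\mathbb E_{t_n,x}\int_{t_n}^{t_{n+1}}\sigma^2(s,X(s))\,ds,\qquad Q_j=\sum_{n=n_0}^{n_1-1}\sum_{i=1}^M\pi_n(j,i)^2\,\gamma_n(X_n^{(i)}).$$
The quantity $Q_j$ controls the variance of the forecast error that the network makes for path $j$. Let $\omega(x)=1+x^2$.

**Proposition 1.** *For one factor satisfying Assumption 2 and $N\ge M^4$,*
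$$\frac1M\sum_{j=1}^M\frac{\mathbb E[Q_j\mid\mathcal F_{n_0}]}{\omega(X^{(j)}_{n_0})}\le\frac{C\sqrt\Delta}{M}\quad a.s.$$

**Remark 1.** Suppose that the walker $j$ has exchanged with a neighbor chosen at random among the $m$ nearest on either side. The resulting part of its law puts mass at most $1/m$ on each path. Any mass above $1/m$ therefore comes from a walker that is still trapped between its two neighbors, and Lemma 2 applies. Summing over $j$ and $m$ gives a bound that does not depend on how the points are spaced. This is why no density assumption is needed.

Our main result follows by a chaining argument over time scales.

**Theorem 2.** *Under Assumptions 1–3, for every $N\ge M^4$ and every set $\mathcal T$ of $T$ exercise dates,*
$$\big(\mathbb E[(U_M-V)^2]\big)^{1/2}\le C\Big(\sum_{k=1}^dL_k\Big)\min\Big\{\frac{T^{1/4}}{M^{1/2}},\ \frac1{M^{1/3}}\Big\},$$
*where $C$ depends only on $K$.*

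The grid does not act as a bandwidth, since the bound is the same for all $N\ge M^4$.

**Remark 2.** Suppose that an American payoff $g(t,x)$ satisfies Assumption 3 at every $t$ and is $\frac12$-Hölder in $t$ with constant $L_0$. Take $\mathcal T=\{0,\dots,N\}$. Rounding stopping times up to the grid shows that the American price exceeds $V$ by at most $C(L_0+\sum_kL_k)N^{-1/2}$. Hence $U_M$ estimates the American price at rate $M^{-1/3}$.

## 3. Optimality of the Rates

In this section an estimator is any, possibly randomized, function of $M$ complete continuous paths. The payoff is known. The *minimax error* over a class of models is $\inf_{\tilde V}\sup\mathbb E|\tilde V-V|$. Let $\mathcal P$ be the class of one-factor models that satisfy Assumption 2 with $K=1$ and $b=0$.

**Theorem 3.** *In each part below, the payoff satisfies Assumption 3 with $\sum_kL_k=1$.*

(a) *There is a European payoff whose minimax error over $\mathcal P$ is at least $cM^{-1/2}$, with $c>0$.*

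(b) *For every $\eta>0$ there is $c_\eta>0$ such that, for all large $M$, some Bermudan payoff has minimax error at least $c_\eta M^{-1/3-\eta}$ over $\mathcal P$.*

(c) *Consider the well-posed driftless models with $d=2$ in which the second coordinate is constant in time, and the volatility of the first is a $[0,1]$-valued Borel function of time and both coordinates. There is a fixed Bermudan payoff whose minimax error over this class is bounded away from zero, uniformly in $M$.*

Thus $U_M$ has the optimal rate for fixed $T$, and the optimal exponent uniformly in $T$. The models in the proof have a random initial state and a volatility that vanishes on intervals, both of which Assumption 2 allows. We do not claim that the factor $T^{1/4}$ is optimal between the two regimes.

## 4. Examples

*Local volatility.* Let $X^k$ be a log-price, so that $b=r-\sigma^2/2$ for a constant $r$. Let $\sigma$ be any Borel function between two positive constants. The equation is well posed (Stroock and Varadhan [1979], Exercise 7.3.3), and (2) holds. The paths reveal such a volatility only on a set of Lebesgue measure zero. Nevertheless, a Bermudan put with fixed dates is estimated at the Monte Carlo rate.

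*Unknown drift or degenerate noise.* If $\sigma$ is bounded away from zero, (2) holds for every bounded Borel drift with a suitable $K$. Bounded Lipschitz coefficients also qualify, even if $\sigma$ vanishes.

*Several assets.* The basket put $(1-d^{-1}\sum_ke^{x_k})^+$ satisfies Assumption 3 with $L_k=1$. So do the puts with unit strike on the maximum and on the minimum of the assets. For independent assets and fixed dates, the mean square error is $O(d^2/M)$.

## 5. Conclusions and Directions for Further Research

For independent continuous scalar factors, restricting nearest neighbor estimation to neighbors at distance zero gives an upper biased estimator from paths alone. Under Assumptions 2 and 3, it attains the minimax exponents for Bermudan and American options.

The recursion takes $O(dNM^d)$ operations, and our condition $N\ge M^4$ is surely wasteful. Pairing paths of adjacent rank should allow a much coarser grid. It would also be useful to know when nondegenerate volatility restores the rate $M^{-1/2}$ for American options, and to extract an exercise policy with matching regret. For interacting factors, Theorem 3(c) shows that some further assumption is necessary. We have not tested the method numerically.

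## Appendix A

**Lemma A.1.** *Let $X,X'$ be independent, with laws $\mathbb P_{t,x}$ and $\mathbb P_{t,x'}$. Let $\theta$ be their first meeting time in $[t,t']$. Exchanging the two paths after $\theta$, if they meet, preserves their joint law.*

**Proof.** Given the whole of $X'$, the time $\theta$ is a stopping time for $X$. So, given $X'$ and the past of $X$ up to $\theta$, the future of $X$ has law $\mathbb P_{\theta,X(\theta)}$. The same holds with the roles reversed. Given both pasts, the two futures are therefore independent. They have the same law because $X(\theta)=X'(\theta)$. □

**Proof of Lemma 1.** Condition on all paths up to $t_n$ and on the matchings and coins of earlier steps. The matching of the walkers in step $n$ is then uniform.

Condition also on this matching and on the coins of step $n$. Apply Lemma A.1 to each pair whose coin shows heads. The segments of the walkers over $[t_n,t_{n+1}]$ are then independent, with laws $\mathbb P_{t_n,Y^j_n}$, whatever the matching and the coins. Induction on $n$ completes the proof. □

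**Proof of Theorem 1.** Start the walkers at step $0$ in every factor, and let $\mathcal W$ now contain the information of all factors. Choose one walker per factor, uniformly and independently. Given $\mathcal W$, the vector of their labels is a Markov chain with transition matrices $\bigotimes_kA_n^k$. Hence $U_M$ is the optimal stopping value for a holder who knows $\mathcal W$ and the labels so far.

This holder can apply the optimal rule of (1) to the walkers' positions. Let $G(y)\in[0,1]$ be the payoff of that rule on a trajectory $y$. Then $U_M\ge\mathbb E[\bar G\mid\mathcal W]$, where
$$\bar G=M^{-d}\sum_{j_1,\dots,j_d}G(Y^{1,j_1},\dots,Y^{d,j_d}).$$
Group the indices according to the differences $j_k-j_1$ modulo $M$. By Lemma 1, this writes $\bar G$ as an average of sample means, each of $M$ independent copies of $G(X)$. Since $\mathbb E[G(X)]=V$, we obtain $\mathbb E[U_M]\ge V$.

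Jensen's inequality and Hoeffding's lemma give $\mathbb E[e^{-\lambda(U_M-V)}]\le e^{\lambda^2/(8M)}$ for $\lambda>0$. Markov's inequality with $\lambda=4M\epsilon$ gives the tail bound. □

**Proof of Lemma 2.** Let $f(u)=1-e^{-u/a}$, and note that $a\le1/(4K)$. Let $D>0$ be the gap between two independent solutions whose volatilities are $\sigma_1,\sigma_2$. By Itô's formula, (2) and the inequality $ue^{-u}\le1-e^{-u}$, the drift of $f(D)$ is at most
$$Kf(D)+\Big(\frac Ka-\frac1{2a^2}\Big)e^{-D/a}(\sigma_1^2+\sigma_2^2)\le Kf(D)-\frac{e^{-D/a}}{4a^2}(\sigma_1^2+\sigma_2^2).\tag{A.1}$$

Put $D_-=Y-Y^-$, $D_+=Y^+-Y$, $f_\pm=f(D_\pm)$, $e_\pm=1-f_\pm$ and $F=f_-f_+$. For an absent neighbor, put $f_\pm=1$. Write $\sigma=\sigma(s,Y(s))$. We have $d\langle D_-,D_+\rangle=-\sigma^2ds$. Before $\theta$, the drift of $F$ is therefore at most
$$2KF-\frac{\sigma^2}{4a^2}(e_-f_++e_+f_-+e_-e_+)=2KF-\frac{\sigma^2}{4a^2}(1-F)\le\lambda F-\frac{\sigma^2}{4a^2},$$
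where $\lambda=2K+4K^4/\Delta$.

Apply optional stopping to $e^{-\lambda(s-t)}F(s)\ge0$. The expectation in the lemma is at most $4a^2e^{\lambda\Delta}F(t)$. Finally, $\lambda\Delta\le6K^4$ and $af(u)\le u\wedge a$. □

**Proof of Proposition 1.** Condition on $\mathcal F_{n_0}$ throughout. Relabel the paths so that their positions at $t_{n_0}$ are $x_1\le\dots\le x_M$. Put $x_i=-\infty$ for $i<1$ and $x_i=\infty$ for $i>M$. Let $a=\sqrt\Delta/(4K)$ and
$$\ell_j^-(m)=x_j-x_{j-m},\qquad\ell_j^+(m)=x_{j+m}-x_j.$$
For $p\in[0,1]$,
$$p^2=2\int_0^1(p-\lambda)^+d\lambda\le4\sum_{m\ge2}m^{-2}(p-1/m)^+.\tag{A.2}$$

*Step 1: Mass above $1/m$.* Fix $j$ and $m$. Choose a left *guard* $k^-\in\{j-m,\dots,j-1\}$ and a right guard $k^+\in\{j+1,\dots,j+m\}$. Omit the left guard if $j-m<1$, and the right guard if $j+m>M$. Let $I_n(k)$ be the path carrying walker $k$ at $t_n$. Let $\rho$ be the first $n$ such that walker $j$ and one of its guards occupy an active pair in step $n-1$.

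For a walker $k$, let $B_k$ be the event that walkers $j$ and $k$ occupy an active pair in some step before $n$. Reversing the coin of the first such step preserves $B_k$ and interchanges $I_n(j)$ and $I_n(k)$. Hence
$$\mathbb P(I_n(j)=i,\ B_k\mid\mathcal W)=\mathbb P(I_n(k)=i,\ B_k\mid\mathcal W)\le\pi_n(k,i).$$
It follows that
$$\pi_n(j,i)\le\mathbb P(I_n(j)=i,\ \rho>n\mid\mathcal W)+\pi_n(k^-,i)+\pi_n(k^+,i),$$
where the term of an omitted guard is dropped.

Average over all choices of guards. The columns of $\pi_n$ sum to one, so the last two terms contribute at most $1/m$ in total. Multiply by $\gamma_n(X_n^{(i)})$ and sum. The event $\{\rho>n\}$ is determined at $t_n$, so
$$\mathbb E\sum_{n=n_0}^{n_1-1}\sum_i\Big(\pi_n(j,i)-\frac1m\Big)^+\gamma_n(X_n^{(i)})\le\max_{k^-,k^+}\mathbb E\int_{t_{n_0}}^{t_{\rho\wedge n_1}}\sigma^2(s,Y^j(s))\,ds.\tag{A.3}$$

*Step 2: Touches that the matching misses.* Fix the guards. Let $\nu_1<\nu_2<\cdots$ be the steps in which $Y^j$ touches a guard, and let $\theta_r$ be the first touching time in step $\nu_r$. All integrals below are cut off at $t_{n_1}$.

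By Lemma 1, walker $j$ and its guards are independent solutions. By Lemma 2, the expected integral of $\sigma^2(s,Y^j(s))$ up to $\theta_1$ is at most $C(\ell_j^-(m)\wedge a)(\ell_j^+(m)\wedge a)$.

Next consider $[\theta_r,\theta_{r+1}]$. The remainder of step $\nu_r$ contributes at most $K^2\delta$. At the end of that step, the expected distance from $Y^j$ to the guard touched at $\theta_r$ is at most $4K\sqrt\delta$. Apply Lemma 2 from that time, with this guard alone. Since $\delta\le\Delta$, the expected integral over $[\theta_r,\theta_{r+1}]$ is at most
$$K^2\delta+Ca\sqrt\delta\le Ca\sqrt\delta.$$

A given pair of walkers is matched in a given step with probability at least $1/M$. By Lemma 1, the matchings are independent of each other and of the trajectories. Given the trajectories, the probability that $t_\rho>\theta_r$ is therefore at most $(1-1/M)^{r-1}$. Summing over $r$ and using $M\sqrt\delta\le1/M$, we bound the right side of (A.3) by
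$$C(\ell_j^-(m)\wedge a)(\ell_j^+(m)\wedge a)+Ca/M.\tag{A.4}$$

*Step 3: Summing over the configuration.* We have
$$(\ell_j^-(m)\wedge a)(\ell_j^+(m)\wedge a)=\int_{x_j-a}^{x_j}\int_{x_j}^{x_j+a}1_{\{x_{j-m}<y,\ x_{j+m}>z\}}\,dz\,dy.$$
Fix $y<z$, and suppose that $[y,z]$ contains $\nu\ge1$ of the points. Only these $\nu$ values of $j$ contribute at $(y,z)$. For each of them the indicator forces $\nu\le2m-1$, and the sum of $m^{-2}$ over such $m$ is at most $4/\nu$. Also $1/\omega(x_j)\le3/\omega(y)$ when $|x_j-y|\le1$. Thus
$$\sum_j\frac1{\omega(x_j)}\sum_{m\ge2}\frac{(\ell_j^-(m)\wedge a)(\ell_j^+(m)\wedge a)}{m^2}\le12\int_{\mathbb R}\int_y^{y+2a}\frac{dz\,dy}{\omega(y)}=24\pi a.$$
Combining this with (A.2)–(A.4) proves the proposition. □

**Lemma A.2.** *In the setting of Proposition 1, let $\phi_n$ be deterministic $\Lambda$-Lipschitz functions, and let $P_n$ be the transition kernel of step $n$. Define $w(j)=\sum_{n=n_0}^{n_1-1}\zeta_n(j)$, where*
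$$\zeta_n(j)=\sum_i\pi_n(j,i)\Big[\sum_{i'}A_n(i,i')\phi_n(X_{n+1}^{(i')})-P_n\phi_n(X_n^{(i)})\Big].$$
*Then, for $p\in\{2,4\}$,*
$$\mathbb E\Big[\frac1M\sum_j\frac{|w(j)|^p}{\omega(X_{n_0}^{(j)})}\Big]\le\frac{C\Lambda^p\Delta^{(p-1)/2}}{M}.$$

**Proof.** Let $\tilde X^i$ be the position at $t_{n+1}$ of the walker that starts step $n$ on path $i$. Put $\eta_i=\phi_n(\tilde X^i)-P_n\phi_n(X_n^{(i)})$. Then
$$\zeta_n(j)=\mathbb E\Big[\sum_i\pi_n(j,i)\eta_i\,\Big|\,\mathcal F_{n+1}\Big].$$
By Lemma 1, the $\eta_i$ are independent and centered given $\mathcal F_n$. Their conditional second moments are at most $2\Lambda^2(\gamma_n(X_n^{(i)})+K^2\delta^2)$. Their conditional fourth moments are at most $C\Lambda^4\delta^2$.

The matrix $\pi_n$ is $\mathcal F_n$-measurable. Hence the $\zeta_n(j)$ are martingale differences, and Jensen's inequality gives
$$\sum_n\mathbb E[\zeta_n(j)^2\mid\mathcal F_n]\le2\Lambda^2(Q_j+K^2\delta\Delta),\qquad\mathbb E[\zeta_n(j)^4\mid\mathcal F_n]\le C\Lambda^4\delta^2.$$

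For martingale differences, Burkholder [1973, Theorem 21.1] gives
$$\mathbb E\Big(\sum_n\zeta_n\Big)^4\le C\,\mathbb E\Big(\sum_n\mathbb E[\zeta_n^2\mid\mathcal F_n]\Big)^2+C\sum_n\mathbb E[\zeta_n^4].$$
We apply it conditionally on $\mathcal F_{n_0}$ and use $Q_j\le K^2\Delta$. For both values of $p$ we obtain
$$\mathbb E[|w(j)|^p\mid\mathcal F_{n_0}]\le C\Lambda^p\Delta^{p/2-1}\big(\mathbb E[Q_j\mid\mathcal F_{n_0}]+\delta\big).$$
Since $\delta\le\sqrt{\delta\Delta}\le\sqrt\Delta/M$, Proposition 1 completes the proof. □

To handle several factors, we prove the one-factor bound in the presence of an independent Markov chain.

**Lemma A.3.** *Consider one factor satisfying Assumption 2, with $N\ge M^4$. Let $(H_n)$ be a Markov chain independent of the paths, matchings and coins. Let $g_n(x,h)\in[0,1]$ satisfy*
$$|g_n(x,h)-g_n(y,h)|\le L(|x-y|\wedge1).$$
*Let $V$ be the optimal stopping value for $(X_n,H_n)$. Let $U$ be the value, given $\mathcal W$, when $X$ is replaced by a uniformly chosen walker whose label is observed. Then*
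$$\|U-V\|_2\le CL\min\{T^{1/4}M^{-1/2},M^{-1/3}\}.$$

**Proof.** Let $V_n(x,h)$ and $C_n(x,h)$ be the true value and continuation functions.

*Step 1: Lipschitz values.* Let $f(u)=1-e^{-4Ku}$, so that $u\wedge1\le2f(u)\le8Ku$. Suppose that a function $\phi$ satisfies $|\phi(x)-\phi(y)|\le\Lambda f(|x-y|)$. By Lemma A.1, the difference $P_n\phi(x)-P_n\phi(y)$ comes only from pairs of independent solutions that do not meet during the step. By (A.1) with $a=1/(4K)$, the function $P_n\phi$ satisfies the same inequality with constant $e^{K\delta}\Lambda$.

Maxima and averages over $H$ preserve such inequalities. By backward induction, every $V_n(\cdot,h)$ is $CL$-Lipschitz.

Backward induction also compares both problems with the one that has payoff $\inf_xg_n(x,h)$. It shows that $|U-V|\le L$ and that $V_0(\cdot,h)$ has oscillation at most $L$.

*Step 2: Reduction to forecast errors.* Let $Y$ be the chosen walker and $I_n$ its label. Put $\mathcal G_n=\mathcal W\vee\sigma(I_m,H_m:m\le n)$ and
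$$Z_n=\sum_{m<n}\big(V_{m+1}(Y_{m+1},H_{m+1})-C_m(Y_m,H_m)\big).$$
Since $V_m\ge C_m$, we have $g_\tau(Y_\tau,H_\tau)\le V_0(Y_0,H_0)+Z_\tau$ for every $\tau\in\mathcal T$. Equality holds for the true optimal rule applied to $(Y,H)$. Therefore
$$\big|U-\mathbb E[V_0(Y_0,H_0)\mid\mathcal W]\big|\le\sup_\tau\big|\mathbb E[Z_\tau\mid\mathcal W]\big|,\tag{A.5}$$
where $\tau$ ranges over $(\mathcal G_n)$-stopping times in $\mathcal T$. The conditional expectation on the left is an average of $M$ independent terms. It has mean $V$ and variance at most $L^2/M$.

*Step 3: Chaining.* Let $J=\lceil\log_2N\rceil$ and $\Delta_j=2^j/N$. For $0\le j\le J$, define
$$\tau_j=N\wedge2^j\lceil\tau/2^j\rceil,\qquad w_{n,j}=\mathbb E[Z_{(n+2^j)\wedge N}-Z_n\mid\mathcal G_n].$$
Each $\tau_j$ is a stopping time, $\tau_0=\tau$, and $\tau_J\in\{0,N\}$. Moreover, $\tau_{j+1}$ is a function of $\tau_j$ and equals either $\tau_j$ or $(\tau_j+2^j)\wedge N$.

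For $j<J$, let $\mathcal T_j$ be the set of possible values of $\tau_j$ below $N$. Put $\mathcal T_J=\{0\}$. Then $|\mathcal T_j|\le\min(T,2/\Delta_j)$. Write
$$Z_\tau=1_{\{\tau>0\}}Z_N-\sum_{j<J}(Z_{\tau_{j+1}}-Z_{\tau_j}).$$
Condition the first term on $\mathcal G_0$ and the $j$th summand on $\mathcal G_{\tau_j}$. This bounds the right side of (A.5) by $\sum_{j\le J}S_j$, where
$$S_j=\mathbb E\Big[\max_{n\in\mathcal T_j}|w_{n,j}|\,\Big|\,\mathcal W\Big].$$

On $\{H_n=h\}$, the variable $w_{n,j}$ equals $w(I_n)$ of Lemma A.2, with $n_0=n$ and
$$\phi_m(x)=\mathbb E[V_{m+1}(x,H_{m+1})\mid H_n=h].$$
Given $\mathcal W$, the label $I_n$ is uniform and independent of $H$. Hence
$$\mathbb E\big[|w_{n,j}|^p/\omega(Y_n)\big]\le CL^p\Delta_j^{(p-1)/2}/M,\qquad p\in\{2,4\}.\tag{A.6}$$

*Step 4: Removing the weight.* Let $B=\mathbb E[\max_n\omega(Y_n)\mid\mathcal W]$. By Lemma 1, $B$ is the conditional expectation of an average of $M$ independent copies of $\max_n\omega(X_n)$. This variable has second moment at most $C$. So the event $\Omega_0=\{B\le\mathbb E[B]+1\}$ fails with probability at most $C/M$. Its complement contributes at most $CL^2/M$ to the mean square error.

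By Hölder's and Jensen's inequalities,
$$S_j^p\le B\sum_{n\in\mathcal T_j}\mathbb E\big[|w_{n,j}|^p/\omega(Y_n)\mid\mathcal W\big].$$
Together with (A.6), this gives
$$\|S_j1_{\Omega_0}\|_2\le CL\min\Big\{\big(\min(T,\Delta_j^{-1})\,\Delta_j^{1/2}/M\big)^{1/2},\ \big(\Delta_j^{1/2}/M\big)^{1/4}\Big\}.$$

The first bound decays geometrically on both sides of $\Delta_j=1/T$, so it sums to at most $CLT^{1/4}M^{-1/2}$. Alternatively, use the first bound for $\Delta_j\ge M^{-2/3}$ and the second for smaller $\Delta_j$. Each of these two sums is at most $CLM^{-1/3}$. □

**Proof of Theorem 2.** Let $U^{(k)}$ be the value when the first $k$ factors are replaced by walkers and the others keep their true law. Then $U^{(0)}=V$ and $U^{(d)}=U_M$.

Condition on the paths and matchings of the first $k-1$ factors. Let $H$ consist of the labels of their walkers, together with the true factors $k+1,\dots,d$. This is a Markov chain independent of the data of factor $k$. Lemma A.3 with $L=L_k$ bounds $\|U^{(k)}-U^{(k-1)}\|_2$. Summing over $k$ proves the theorem. □

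**Proof of Theorem 3.** For (a), take $\sigma=0$, $X(0)\in\{0,1\}$ and the payoff $x^+\wedge1$. The problem is then to estimate a Bernoulli mean.

For (b), fix an integer $q\ge3$ and let $n$ be a large integer. The positive constants $c,C$ below depend only on $q$.

*Step 1: One block.* We first work on the state space $[0,4]$ and the time interval $[0,3n]$. Put $z_k=1-k/n$. Fix open intervals $J_1,\dots,J_q\subset[2,3]$ with disjoint closures. The process starts at $z_0=1$.

Slot $k\in\{1,\dots,n\}$ is the time interval $[3k-3,3k)$, and it carries a vector $\xi_k\in\{0,1\}^q$. During its first two time units, $\sigma$ is the indicator of $(z_k,4)$. During the third, $\sigma$ is the indicator of the union of those $J_u$ for which $\xi_k(u)=1$.

On each unit, the unique solution is a Brownian motion stopped when it leaves the set $\{\sigma=1\}$ (Karatzas and Shreve [1991], Theorem 5.5.7). Let $P_k$ be the kernel of either of the first two units, and $R_{\xi_k}$ the kernel of the third.

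Let $\kappa(x)=x(4-x)/4$ and $\varphi(x)=(\min\{x-1,\kappa(x)\})^+$. Define, backwards in $k$,
$$\beta_n=\varphi,\qquad\alpha_k=\max_{\xi\ne0}P_kR_\xi\beta_k,\qquad\beta_{k-1}=\max\{\varphi,P_k\alpha_k\}.$$
The option pays $\alpha_k$ at time $3k-2$ and $\varphi$ at time $3k$.

These are martingale kernels. They preserve 1-Lipschitz functions by Lemma A.1, and they do not increase the concave function $\kappa$. Hence $\alpha_k$ and $\beta_k$ are 1-Lipschitz and lie between $0$ and $\kappa$. In particular, $\beta_k=\kappa$ on $[2,4]$.

*Step 2: The price.* Let $a_k$ be the value function at time $3k-2$. If every $\xi_k$ is nonzero, backward induction gives $a_k=\alpha_k$. The price is then $p_0=P_1\alpha_1(1)$, whatever the vectors are.

For general vectors, $a_k\ge\alpha_k$ and $a_k\ge P_kR_{\xi_k}\beta_k$. If $\xi_k=0$, then for $x\in[2,3]$,
$$a_k(x)-\alpha_k(x)\ge\min_{\xi\ne0}P_k(\kappa-R_\xi\kappa)(x)\ge c.$$
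Here we use that $\kappa$ is strictly concave and that $P_k(x,\cdot)$ has a density bounded below on $[2,3]$.

At $z_k$ the process is frozen for the rest of slot $k$, and $\varphi(z_k)=0$. For $k<n$ we therefore have
$$\alpha_k(z_k)=P_{k+1}\alpha_{k+1}(z_k),\qquad a_k(z_k)\ge P_{k+1}a_{k+1}(z_k).$$
Standard estimates for absorbed Brownian motion give $P_k(z_{k-1},\{z_k\})\ge1-C/n$ and $P_k(z_{k-1},[2,3])\ge c/n$. Put $D_k=P_k(a_k-\alpha_k)(z_{k-1})$ and $D_{n+1}=0$. Then
$$D_k\ge(1-C/n)D_{k+1}+(c/n)1_{\{\xi_k=0\}}.$$
The price is $p_0+D_1$, and so
$$\text{price}\ge p_0+\frac cn\,\#\{k:\xi_k=0\}.\tag{A.7}$$

*Step 3: What a path reveals.* A path depends on $\xi_k$ only if it lies in some $J_u$ at time $3k-1$. It then depends only on the entry $\xi_k(u)$, and we say that it *reads* $\xi_k$.

Let $\psi_k(x)=\sin(\pi(4-x)/(4-z_k))$. We have $\psi_0(1)=0$ and $|\psi_k-\psi_{k-1}|\le C/n$. The first two units of slot $k$ multiply the mean of $\psi_k(X)$ by at most $e^{-\pi^2/16}$. The third does not increase it, by concavity. Hence $\mathbb E[\psi_k(X(3k-1))]\le C/n$. Since $\psi_k\ge c$ on $[2,3]$, a path reads $\xi_k$ with probability at most $C/n$, whatever the vectors are.

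*Step 4: Two priors.* Scale space and payoffs by $r=(3n)^{-1/2}$, and time by $r^2$. Place $B=\lfloor1/(5r)\rfloor$ copies of the block in $[0,1]$, with left endpoints $5r$ apart. Give each copy its own vectors, and start in a uniformly chosen copy. The payoffs vanish at the ends of each block, and we extend them by zero. The model lies in $\mathcal P$, and Assumption 3 holds with $L_1=1$. There are $G=Bn\asymp n^{3/2}$ vectors in all.

Under the *odd* prior, the vectors are independent and uniform among those with an odd number of ones. The *even* prior is defined in the same way. Under the odd prior, $V=rp_0$. Under the even prior, each vector is zero with probability $2^{1-q}$. By (A.7) and Chebyshev's inequality, $V\ge rp_0+cr$ with probability tending to one as $G\to\infty$.

Under both priors, any $q-1$ entries of a vector are independent fair bits. Generate the $M$ paths from their starting points and driving Brownian motions, looking up entries only when they are read. The two laws of the data agree on the event that every vector has fewer than $q$ entries read. By Step 3, the complement has probability at most $G(CM/G)^q$.

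Take $n=\lceil M^{(2/3)(1+2/q)}\rceil$. Then $G\asymp M^{1+2/q}$, and this probability tends to zero. So every estimator makes an error of at least $cr/2$, with probability at least $1/3$, in some model. Since $r\asymp M^{-1/3-2/(3q)}$ and $q$ is arbitrary, (b) follows.

For (c), fix $q=3$ and a large $n$. Place the $B$ copies at $B$ different values of the constant second coordinate, instead of side by side. The payoff depends only on the first coordinate and does not change with $B$. The separation $cr$ is now fixed, while $G(CM/G)^q\to0$ as $B\to\infty$ for each $M$. The same argument gives a lower bound that does not depend on $M$. □

## References

Agarwal, A. and Juneja, S. [2015] Nearest neighbor based estimation technique for pricing Bermudan options, *Int. Game Theory Rev.* **17**(1), 1540002.

Aldous, D. and Lanoue, D. [2012] A lecture on the averaging process, *Probab. Surv.* **9**, 90–102.

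Backhoff, J., Bartl, D., Beiglböck, M. and Wiesel, J. [2022] Estimating processes in adapted Wasserstein distance, *Ann. Appl. Probab.* **32**(1), 529–550.

Belomestny, D. [2011] Pricing Bermudan options by nonparametric regression: Optimal rates of convergence for lower estimates, *Financ. Stoch.* **15**(4), 655–683.

Belomestny, D., Kaledin, M. and Schoenmakers, J. [2020] Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm, *Math. Financ.* **30**(4), 1591–1616.

Broadie, M. and Glasserman, P. [2004] A stochastic mesh method for pricing high-dimensional American options, *J. Comput. Financ.* **7**(4), 35–72.

Brown, D. B., Smith, J. E. and Sun, P. [2010] Information relaxations and duality in stochastic dynamic programs, *Oper. Res.* **58**(4), 785–801.

Burkholder, D. L. [1973] Distribution function inequalities for martingales, *Ann. Probab.* **1**(1), 19–42.

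Christensen, S., Dexheimer, N. and Strauch, C. [2023] Data-driven optimal stopping: A pure exploration analysis, preprint.

Diaconis, P. and Freedman, D. [1980] De Finetti's theorem for Markov chains, *Ann. Probab.* **8**(1), 115–130.

Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. [2013] Batch mode reinforcement learning based on the synthesis of artificial trajectories, *Ann. Oper. Res.* **208**, 383–416.

Haugh, M. B. and Kogan, L. [2004] Pricing American options: A duality approach, *Oper. Res.* **52**(2), 258–270.

Hobson, D. G. [1998] Volatility misspecification, option pricing and superreplication via coupling, *Ann. Appl. Probab.* **8**(1), 193–205.

Karatzas, I. and Shreve, S. E. [1991] *Brownian Motion and Stochastic Calculus*, 2nd edn. (Springer, New York).

Karlin, S. and McGregor, J. [1959] Coincidence probabilities, *Pacific J. Math.* **9**, 1141–1164.

Lepski, O., Nemirovski, A. and Spokoiny, V. [1999] On estimation of the $L_r$ norm of a regression function, *Prob. Theory Relat. Fields* **113**, 221–253.

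Longstaff, F. A. and Schwartz, E. S. [2001] Valuing American options by simulation: A simple least-squares approach, *Rev. Financ. Stud.* **14**(1), 113–147.

Rogers, L. C. G. [2002] Monte Carlo valuation of American options, *Math. Financ.* **12**(3), 271–286.

Stroock, D. W. and Varadhan, S. R. S. [1979] *Multidimensional Diffusion Processes* (Springer, Berlin).

Wu, Y. and Rus, V. [2027] Certifying the optimality of a stopping policy, preprint, arXiv:2612.47818.
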